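# PALS: Optimal-Size Graph Sparsifiers for Every Power of the Laplacian

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral sparsifiers preserve the quadratic form of a graph Laplacian $L$ with linearly many edges. However, biharmonic distances, higher-order smoothness penalties and the Euclidean error of graph propagation depend on powers $L^\alpha$ with $\alpha>1$, and existing guarantees for these powers deteriorate with the condition number. We propose PALS (Power Approximation by Laplacian Sparsification) and use it to determine how many edges are needed to preserve $L^\alpha$. For weighted graphs on $n$ nodes and small fixed accuracy, the answer is $\Theta(n^{2-1/\alpha})$ when $1\le\alpha\le2$, and it jumps to $\Theta(n^2)$ when $\alpha>2$. For the squared normalized Laplacian of an unweighted graph the answer is $\Theta(n^{4/3})$, and for the squared Laplacian of a regular graph it is $\Theta(n\log n)$. The dependence on the accuracy is also tight. The main tool is an inequality showing that, for any node features, the messages arriving at a typical node lie close to a subspace of logarithmic dimension.

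## 1 Introduction

Every graph has a reweighted subgraph with $O(n/\epsilon^2)$ edges that preserves the quadratic form of its Laplacian within $1\pm\epsilon$ (Batson et al., 2012). Many graph learning methods depend on a higher power of the Laplacian. Examples include iterated Laplacian regularization (Zhou & Belkin, 2011), biharmonic and $k$-harmonic distances (Lipman et al., 2010; Black et al., 2024), and the training of unfolded graph neural networks (Yang et al., 2024).

Two obstacles arise when we sparsify for such methods:

1. *Loss under powering.* The map $\Sigma\mapsto\Sigma^\alpha$ is not operator monotone for $\alpha>1$, so a spectral error can be amplified by a power of the condition number.
2. *Cancellation.* The vector $Lx$ is a sum of edge messages that can be far larger than the sum itself. Independent sampling destroys this cancellation.

Our starting point is the squaring lemma behind the HERTA algorithm of Yang et al. (2024), which compares $\tilde\Sigma^2$ with $\Sigma^2$ through the one-sided error $\|(\tilde\Sigma-\Sigma)\Sigma^{-1}\|$. HERTA bounds this error using the condition number of a regularized Laplacian. PALS controls the one-sided error directly, which removes Obstacle 1. It overcomes Obstacle 2 because few linear constraints per node suffice to retain the cancellation.

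**Theorem 1.1** (Informal version of Theorem 5.1). *At small fixed accuracy, the worst-case number of edges needed to spectrally approximate $L^\alpha$ for a weighted graph on $n$ nodes is $\Theta(n^{2-1/\alpha})$ for $1<\alpha\le2$, and $\Theta(n^2)$ for $\alpha>2$.*

For $0<\alpha\le1$ the answer is $\Theta(n)$, by Batson et al. (2012) and operator monotonicity, so every positive power is now covered. To our knowledge, for $\alpha>1$ neither a subquadratic upper bound for all graphs nor a superlinear lower bound was known. One consequence is that $\Theta(n^{3/2})$ edges are necessary and sufficient for a subgraph to preserve all biharmonic distances.

**Outline.** Section 2 reviews earlier work, and Sections 3 and 4 set up the problem. Section 5 presents PALS and its guarantees. Section 6 describes the graphs that show optimality, and Section 7 concludes. All proofs are in the appendix.

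## 2 Related Work

**Spectral Sparsification.** Spectral sparsifiers were introduced by Spielman & Teng (2011) and improved by Spielman & Srivastava (2011) and Batson et al. (2012). Unit-circle and singular value approximation (Ahmadinejad et al., 2020; 2023) also preserve $I-\hat A^t$, where $\hat A$ is the normalized adjacency matrix. This differs from preserving $(I-\hat A)^t$. Undirected graphs have linear-size unit-circle sparsifiers (Lau et al., 2024), whereas our lower bounds are superlinear.

**Sparsifiers for Learning and Dynamics.** Sadhanala et al. (2016) and Calandriello et al. (2018) analyze Laplacian smoothing on spectral sparsifiers. Yang et al. (2024) approximate $(I+\lambda\hat L)^2$ to constant accuracy with $O(n_\lambda\lambda^2\log n)$ edges, where $n_\lambda\le n$ is an effective dimension. Babecki et al. (2023) preserve a few eigenpairs exactly, and Fitz-Gibbon et al. (2026) minimize a diffusion error numerically.

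Sun et al. (2026) call a subgraph *message-preserving* for a feature matrix $X$ if $\|(\tilde L-L)X\|_F\le\epsilon\|LX\|_F$. They optimize independent sampling for this criterion and ask how many edges suffice to approximate $L$ on propagated features. Corollary 5.2 gives the worst-case answer under their criterion.

**Discrepancy and Transport.** Sparsification by partial coloring is due to Reis & Rothvoss (2020), with linear constraints added by Jambulapati et al. (2024). Our walk follows Pesenti & Vladu (2023) and Lau et al. (2024). Weighting a barrier to obtain bounds in terms of stable rank appears in Cohen et al. (2016). Our Lemma 5.2 is inspired by compensated integrability (Serre, 2018) and by transport proofs of Sobolev inequalities (e.g., Brendle & Eichmair, 2022). Its proof uses the equal-measure partitions of Aurenhammer et al. (1998).

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\delta_v$ for a standard basis vector. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

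For positive semidefinite (PSD) matrices, $\tilde\Sigma\approx_\epsilon\Sigma$ means $(1-\epsilon)\Sigma\preceq\tilde\Sigma\preceq(1+\epsilon)\Sigma$. When $\epsilon<1$, the two matrices have the same kernel. Powers of a PSD matrix are taken on its range and vanish on its kernel, so $\Sigma^{-1}$ is the pseudoinverse.

## 4 Problem Setting

Let $G$ be a simple undirected graph with $n\ge3$ nodes and positive edge weights $w_e$. Let $A$ be its adjacency matrix, $D$ its weighted degree matrix, and $\Delta$ the largest number of neighbors of a node. With $b_e=\delta_u-\delta_v$ for $e=uv$, the Laplacian is $L=D-A=\sum_ew_eb_eb_e^\top$. If no node is isolated, we also use $\hat A=D^{-1/2}AD^{-1/2}$ and $\hat L=I-\hat A$.

Define $\mathsf s_\alpha(G,\epsilon)$ as the least number of edges in a weighted graph $H$ on the same nodes whose Laplacian $\tilde L$ satisfies
$$\tilde L^\alpha\approx_\epsilon L^\alpha .$$
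Define $\hat{\mathsf s}_\alpha(G,\epsilon)$ in the same way, using the normalized Laplacians of both graphs. These definitions allow $H$ to use edges absent from $G$. Our algorithm nevertheless returns a reweighted subgraph.

## 5 Algorithm and Analysis

**Theorem 5.1** (Main result). *Fix $\alpha>1$ and let $n^{-1/2}\le\epsilon\le1/16$. The maxima over graphs with at most $n$ nodes are as follows, with constants depending only on $\alpha$.*

| Part | Graphs | Power | Quantity | Worst case |
|---|---|---|---|---|
| (a) | weighted, or unweighted | $\alpha\le2$ | $\mathsf s_\alpha$ | $\Theta\big(n^{2-1/\alpha}\epsilon^{-2/\alpha}\big)$ |
| (b) | unweighted | $\alpha\le2$ | $\hat{\mathsf s}_\alpha$ | $\Theta\big(n(n^{\alpha-1}/\epsilon^2)^{1/(2\alpha-1)}+n/\epsilon^2\big)$ |
| (c) | unweighted regular | $\alpha=2$ | $\mathsf s_2$ | $\Theta\big(\frac{n\log n}{\epsilon^2\log(1/\epsilon)}\big)$ |
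| (d) | weighted | $\alpha>2$ | $\mathsf s_\alpha$ | $\Theta(n^2)$ |
| (e) | weighted | $\alpha>1$ | $\hat{\mathsf s}_\alpha$ | $\Theta(n^2)$ |

*PALS attains the upper bounds in (a)–(c). When $\alpha=2$, its output also satisfies*
$$\|(\tilde\Sigma-\Sigma)x\|\le\epsilon\|\Sigma x\|\quad\text{for all }x,\tag{1}$$
*where $\Sigma,\tilde\Sigma$ are the two Laplacians being compared.*

PALS is deterministic. It uses polynomially many real arithmetic operations, eigendecompositions and one-dimensional convex minimizations.

We first explain what standard sparsifiers give, then introduce the new tools and the algorithm.

### 5.1 Analysis of Standard Sparsifiers

The next lemma extends the squaring argument of Yang et al. (2024) to intermediate powers.

**Lemma 5.1** (From one-sided error to powers). *Suppose that $\tilde\Sigma\approx_{\eta_1}\Sigma$ and $\|(\tilde\Sigma-\Sigma)\Sigma^{-1}\|\le\eta_2$, where $0<\eta_1\le\eta_2$. If $\alpha\in[1,2]$ and $\eta:=\eta_1^{2-\alpha}\eta_2^{\alpha-1}\le1/5$, then $\tilde\Sigma^\alpha\approx_{4\eta}\Sigma^\alpha$.*

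For a generic spectral approximation we can take $\eta_2=\eta_1\sqrt\kappa$, where $\kappa$ is the condition number of $\Sigma$ on its range. This gives $O(n\kappa^{\alpha-1}/\epsilon^2)$ edges. Since $\kappa$ is unbounded for weighted graphs, we need a different way to control $\eta_2$.

### 5.2 Key Techniques

**Local Low Rank.** Let $X\in\mathbb R^{n\times k}$ have rows $x_v$. Row $v$ of $LX$ is the sum of the messages $w_{uv}(x_v-x_u)$. After a few directions are removed at each node, the total length of the messages is controlled by the lengths of these sums.

**Lemma 5.2** (Local low rank). *For every weighted graph, every $X$ and every integer $r\ge16\log n$, there are subspaces $S_v\subseteq\mathbb R^k$ of dimension at most $r$ such that*
$$\sum_v\sum_{u\sim v}w_{uv}\operatorname{dist}(x_u-x_v,S_v)\le\sqrt{\frac{8\log n}{\log(r/\log n)}}\;\sum_v\|(LX)_v\| .$$

The factor is independent of the weights and of $k$. It is a constant when $r=n^{\Omega(1)}$, which is why parts (a) and (b) contain no logarithms.

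**Controlled Maps.** The following property is what a discrepancy walk needs. Throughout, $\beta=1/64$.

**Definition 5.1.** Let $P,Q$ be PSD. A linear map $F:\mathbb R^m\to\mathbb R^{p\times q}$ is *$(P,Q)$-controlled* if, for all PSD $\sigma,\rho$, there is a subspace of codimension at most $3\beta m$ on which
$$\operatorname{Tr}\big(\sigma F(y)\rho F(y)^\top\big)\le\operatorname{Tr}(P\sigma)\operatorname{Tr}(Q\rho)\,\|y\|^2/m .$$

Fix a budget of $d$ edges per node with $2^{14}\log n\le d\le n$, and put
$$\zeta=\sqrt{\frac{\log n}{\log(d/\log n)}}\in\big[1,\sqrt{\log n}\,\big].$$
Let $N$ be the diagonal matrix that counts the neighbors of each node. For $y\in\mathbb R^m$, write $L(y)=\sum_ey_ew_eb_eb_e^\top$.

**Lemma 5.3.** *If the graph has $m>nd$ edges, then $F_i$ is $(P_i,Q_i)$-controlled for $i=1,2$, where*
$$F_1(y)=L(y)X,\qquad P_1=\frac{16\zeta^2n}{\beta^3m^2}N,\qquad Q_1=X^\top L^2X,$$
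$$F_2(y)=L^{-1/2}L(y)L^{-1/2},\qquad P_2=\frac{I}{\beta^2m},\qquad Q_2=I .$$

### 5.3 Message-Preserving Sparsifier

For $i=1,2$, let $\nu_i^2=\|P_i\|\operatorname{Tr}Q_i+\|Q_i\|\operatorname{Tr}P_i$ and define
$$B_i(z)=\frac1{\nu_i}\begin{pmatrix}0&F_i(z)\\F_i(z)^\top&0\end{pmatrix},\qquad W_i=\begin{pmatrix}P_i/\operatorname{Tr}P_i&0\\0&Q_i/\operatorname{Tr}Q_i\end{pmatrix}+\frac{I}{\operatorname{Tr}I}.$$
Our potential is
$$J(z)=\Psi_1(z)+\Psi_2(z)+\frac{\|F_1(z)\|_F^2}{\operatorname{Tr}P_1\operatorname{Tr}Q_1},\qquad\Psi_i(z)=\min_{u>\|B_i(z)\|}\Big\{u+\operatorname{Tr}\big[W_i(uI-B_i(z))^{-1}\big]\Big\}.$$
At the minimizing $u$, set $R_i=(uI-B_i(z))^{-1}$ and $Z_i=R_iW_iR_i$. We bound the change in $J$ using
$$\ell_z(y)=\sum_i\operatorname{Tr}(Z_iB_i(y))+\frac{2\langle F_1(z),F_1(y)\rangle}{\operatorname{Tr}P_1\operatorname{Tr}Q_1},$$
$$q_z(y)=2\sum_i\operatorname{Tr}\big(Z_iB_i(y)R_iB_i(y)\big)+\frac{\|F_1(y)\|_F^2}{\operatorname{Tr}P_1\operatorname{Tr}Q_1}.$$
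If $LX=0$, then $F_1=0$ and we omit all terms involving it.

> **Algorithm 1.** $\mathsf{Sparsify}(G,X,\mathcal U,d)$, where $\mathcal U$ is a subspace of allowed weight changes.
>
> While the current graph has $m>nd$ edges:
>
> 1. Form the quantities above for the current graph. Set $z=0$ and $t_0=1/(2m\sqrt{2n+k})$.
> 2. While fewer than $m/2$ coordinates of $z$ equal $\pm1$:
>    - Let $U$ consist of the $y$ that vanish on those coordinates and satisfy $y\perp z$, $\ell_z(y)=0$ and $(w_ey_e)_e\in\mathcal U$.
>    - Choose a unit vector $y\in U$ minimizing $q_z(y)$.
>    - Set $z\gets z+ty$, with the largest $t\le t_0$ that keeps $z\in[-1,1]^m$.
> 3. Negate $z$ if necessary so that at least $m/4$ coordinates equal $-1$.
> 4. Set $w_e\gets(1+z_e)w_e$ and delete the edges of weight zero.

**Theorem 5.2** (Message-preserving sparsifier). *Let $2^{14}\log n\le d\le n$, and let $\mathcal U$ have codimension at most $\beta nd$. Algorithm 1 returns a reweighted subgraph with at most $nd$ edges such that $\tilde w-w\in\mathcal U$ and*
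$$\pm(\tilde L-L)\preceq Cd^{-1/2}L,\tag{2}$$
$$\|(\tilde L-L)X\|_F\le C\zeta d^{-1/2}\|LX\|_F,\tag{3}$$
$$\|(\tilde L-L)X\|\le C\zeta\left(\frac{\|LX\|}{\sqrt d}+\sqrt{\frac\Delta n}\,\frac{\|LX\|_F}{d}\right).\tag{4}$$

The subspaces $S_v$ appear only in the analysis. The algorithm never computes them.

### 5.4 Main Algorithm

PALS chooses $X$ so that (4) bounds the one-sided error. For the ordinary Laplacian, $X=L^{-1}$ suffices. For unweighted graphs we gain by splitting off one random-walk step and using
$$X_0=D^{-1/2}\hat L^{-1}\hat A .$$

> **Algorithm 2.** PALS with budget $d$. If $d>n$, return $G$. Otherwise proceed according to the case of Theorem 5.1.
>
> - **Case (a).** Run Algorithm 1 with $X=L^{-1}$ and no constraints.
> - **Case (b).** Let $r'=\lfloor d/192\rfloor$, and let $\Gamma$ project onto the top $r'$ right singular vectors of $LX_0$. Run Algorithm 1 with $X=X_0(I-\Gamma)$. Require that weighted degrees are unchanged, that $(\tilde L-L)X_0\Gamma=0$, and that every edge at a node of degree at most $r'$ keeps its weight.
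> - **Case (c).** Run Algorithm 1 with $X=X_0$ and no constraints.

The biharmonic distance in a connected graph is $\|L^{-1}(\delta_u-\delta_v)\|$.

**Corollary 5.1** (Linear systems and biharmonic distances). *Under (1) with $\epsilon\le1/2$, every $\mu\ge0$ and every $y$ satisfy*
$$\|(\tilde\Sigma+\mu I)^{-1}y-(\Sigma+\mu I)^{-1}y\|\le2\epsilon\|(\Sigma+\mu I)^{-1}y\| .$$
*Hence every connected weighted graph has a reweighted subgraph with $O(n^{3/2}/\epsilon)$ edges that preserves all biharmonic distances within $1\pm\epsilon$. For every fixed $K\ge1$, a connected reweighted subgraph preserving them within a factor $K$ needs $\Omega(n^{3/2})$ edges in the worst case.*

**Corollary 5.2** (Feature matrices). *Let $n^{-1/2}\le\epsilon\le1/16$. Over weighted graphs with at most $n$ nodes and all matrices $X$, the worst-case size of a reweighted subgraph with $\|(\tilde L-L)X\|_F\le\epsilon\|LX\|_F$ is $\Theta\big(\frac{n\log n}{\epsilon^2\log(1/\epsilon)}\big)$.*

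**Remark on Regularization.** Since $\|\lambda\Sigma x\|\le\|(I+\lambda\Sigma)x\|$, property (1) passes to $I+\lambda\Sigma$. Thus one subgraph of an unweighted graph, with $O(n^{4/3}\epsilon^{-2/3}+n/\epsilon^2)$ edges, approximates $(I+\lambda\hat L)^2$ for all $\lambda\ge0$ at once.

## 6 Hard Instances

The lower bounds in Theorem 5.1 use a partial converse of Lemma 5.1.

**Lemma 6.1** (Eigenvector test). *Let $\alpha\ge1$, $\epsilon<1$ and $\tilde\Sigma^\alpha\approx_\epsilon\Sigma^\alpha$. If $\Sigma\phi=\theta\phi$, then*
$$\|\Sigma^{\alpha/2-1}(\tilde\Sigma-\Sigma)\phi\|\le\frac\epsilon{1-\epsilon}\,\theta^{\alpha/2}\|\phi\| .$$
*In particular, for $\alpha\le2$,*
$$\|(\tilde\Sigma-\Sigma)\phi\|\le\frac\epsilon{1-\epsilon}\,\|\Sigma\|^{1-\alpha/2}\theta^{\alpha/2}\|\phi\|.\tag{5}$$

We apply this test to four families:

- unbalanced complete bipartite graphs, for (a);
- cliques joined through nodes of low degree, for (b) and (e);
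- Hamming graphs, for (c);
- a complete graph with heavy pendant edges, for (d).

The last family explains the jump at $\alpha=2$. A low eigenvector varies by order $1/\omega$ along a pendant edge of weight $\omega$. An error of that order costs $\omega^{\alpha-2}$ in the quadratic form of $L^\alpha$, which is unbounded exactly when $\alpha>2$.

## 7 Conclusions

We determined the worst-case size of sparsifiers for every power of a weighted graph Laplacian, together with sharp bounds for normalized and regular unweighted graphs. All the nontrivial upper bounds come from the local low rank of edge messages.

### 7.1 Future Directions

**Faster Constructions.** PALS is not a nearly-linear time algorithm, and we have not analyzed its bit complexity or tested it experimentally. A fast construction would make these sparsifiers usable as preconditioners.

**Higher Powers of Unweighted Graphs.** The proof of part (d) uses large weights. It does not determine the answer for unweighted graphs when $\alpha>2$.

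## A Introduction to the Mathematical Tools

### A.1 Operator Monotonicity

The Löwner–Heinz theorem states that $0\preceq M\preceq M'$ implies $M^s\preceq M'^s$ for $0<s\le1$. Inversion reverses the order of positive definite matrices. In particular, $\tilde\Sigma^\alpha\approx_\epsilon\Sigma^\alpha$ implies the same relation for every smaller positive power.

### A.2 Gaussian Relative Entropy

Let $\gamma$ be the standard Gaussian measure, and let $\mathrm{KL}(\mu)$ be the relative entropy of a law $\mu$ with respect to $\gamma$. We use three standard facts.

- **(E1)** If $\mu$ is supported on $\Omega$, then $\mathrm{KL}(\mu)\ge-\log\gamma(\Omega)$. Equality holds for $\gamma$ conditioned on $\Omega$.
- **(E2)** The mean $c$ of $\mu$ satisfies $\|c\|^2\le2\,\mathrm{KL}(\mu)$.
- **(E3)** If $g_1,\dots,g_r$ are the coordinates of $g\sim\mu$ along orthonormal vectors, then $\sum_i\mathbb E\,\mathrm{KL}(g_i\mid g_1,\dots,g_{i-1})\le\mathrm{KL}(\mu)$.

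The function $\psi(s)=-\log\gamma((-\infty,s])$ is decreasing, and it is convex because the Gaussian distribution function is log-concave. Also,
$$\psi(s)\ge\int_0^\infty\frac{e^{-(s+x)^2/2}}{\sqrt{2\pi}}\,dx\ge e^{-s^2}\int_0^\infty\frac{e^{-x^2}}{\sqrt{2\pi}}\,dx\ge\frac{e^{-s^2}}3.\tag{6}$$

### A.3 Equal-Measure Partitions

**Lemma A.1** (cf. Aurenhammer et al., 1998). *For distinct $p_1,\dots,p_s\in\mathbb R^k$, there are numbers $\pi_1,\dots,\pi_s$ such that each cell*
$$\Omega_i=\{g:\langle g,p_i\rangle+\pi_i\ge\langle g,p_j\rangle+\pi_j\text{ for all }j\}$$
*has Gaussian measure $1/s$.*

*Proof.* Let $f(\pi)=\mathbb E_{g\sim\gamma}\max_i(\langle g,p_i\rangle+\pi_i)-\frac1s\sum_i\pi_i$. This continuous function is unchanged by adding a constant to all coordinates, and it is at least $\max_i\pi_i-\frac1s\sum_i\pi_i$. It therefore attains its minimum. Ties have probability zero, so $\partial_if=\gamma(\Omega_i)-1/s$, which vanishes at a minimizer. ∎

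## B Proof of Theoretical Results

### B.1 Proof of Lemma 5.1

Work on the common range, and let $\Theta=\Sigma^{-1/2}(\tilde\Sigma-\Sigma)\Sigma^{-1/2}$. The analytic function $s\mapsto\Sigma^{s/2}\Theta\Sigma^{-s/2}$ is bounded on the strip $0\le\Re s\le1$. Its norm is at most $\eta_1$ on $\Re s=0$ and at most $\eta_2$ on $\Re s=1$. The three-lines theorem at $s=\alpha-1$ gives
$$\|\Sigma^{\alpha/2-1}(\tilde\Sigma-\Sigma)\Sigma^{-\alpha/2}\|\le\eta .$$
Hence $\|\Sigma^{\alpha/2-1}\tilde\Sigma x\|$ is within a factor $1\pm\eta$ of $\|\Sigma^{\alpha/2}x\|$.

Since $\eta_1\le\eta$, Section A.1 places $\tilde\Sigma^{\alpha-2}$ between $(1+\eta)^{-1}\Sigma^{\alpha-2}$ and $(1-\eta)^{-1}\Sigma^{\alpha-2}$. Writing $\tilde\Sigma^\alpha=\tilde\Sigma\tilde\Sigma^{\alpha-2}\tilde\Sigma$, we obtain
$$\frac{(1-\eta)^2}{1+\eta}\Sigma^\alpha\preceq\tilde\Sigma^\alpha\preceq\frac{(1+\eta)^2}{1-\eta}\Sigma^\alpha .$$
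Both factors lie in $[1-4\eta,1+4\eta]$ when $\eta\le1/5$. ∎

### B.2 Proof of Lemma 5.2

Put $\tau=(\log n)/r\le1/16$ and $t=\frac12\sqrt{\log(1/\tau)}$. We first show that a set of Gaussian measure at least $1/n$ can be narrow in only a few directions.

**Lemma B.1.** *Let $g$ be a standard Gaussian vector conditioned on a set of measure at least $1/n$, and let $c=\mathbb Eg$. Suppose that finitely many pairs $(a_j,h_j)$ satisfy $\langle g-c,a_j\rangle\le h_j$ almost surely. Then some subspace $S$ of dimension less than $r$ satisfies $t\operatorname{dist}(a_j,S)\le h_j$ for all $j$.*

*Proof.* Taking expectations shows that $h_j\ge0$. Start with $S=\{0\}$ and repeatedly add to $S$ a vector that violates the conclusion. Suppose that $r$ vectors are added, and call them $a_1,\dots,a_r$ in order.

Let $e_1,\dots,e_r$ be their Gram–Schmidt basis, and let $g_i=\langle g,e_i\rangle$. By construction, $\langle a_i,e_i\rangle>h_i/t$. By (E1) and (E3), some index $i$ satisfies
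$$\mathbb E\,\mathrm{KL}(g_i\mid g_1,\dots,g_{i-1})\le\tau .$$
Applying (E2) conditionally, and then Jensen's inequality, gives $|\mathbb Eg_i|\le\sqrt{2\tau}$.

The constraint for $a_i$ says that $g_i\le T$, where
$$T=\mathbb Eg_i+\frac{h_i-\sum_{j<i}\langle a_i,e_j\rangle(g_j-\mathbb Eg_j)}{\langle a_i,e_i\rangle}.$$
This threshold depends only on $g_1,\dots,g_{i-1}$, and $\mathbb ET\le\sqrt{2\tau}+t$. Now (E1), the convexity and monotonicity of $\psi$, and (6) give
$$\tau\ge\mathbb E\psi(T)\ge\psi(t+\sqrt{2\tau})\ge\tfrac13e^{-2t^2-4\tau}=\tfrac13\sqrt\tau\,e^{-4\tau}.$$
This is impossible, since $\sqrt\tau\,e^{4\tau}\le e^{1/4}/4<1/3$. ∎

Apply Lemma A.1 to the distinct rows of $X$. Each node $v$ receives an offset $\pi_v$ and a cell $\Omega_v$ of measure at least $1/n$. Nodes with equal rows share both. Let $c_v$ be the mean of $\gamma$ conditioned on $\Omega_v$. By (E1) and (E2), $\|c_v\|\le\sqrt{2\log n}$.

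For $g\in\Omega_v$ and $u\sim v$, the definition of the cell gives
$$\langle g-c_v,x_u-x_v\rangle\le h_{vu}:=\pi_v-\pi_u-\langle c_v,x_u-x_v\rangle .$$
Lemma B.1 provides $S_v$ with $t\operatorname{dist}(x_u-x_v,S_v)\le h_{vu}$ for all $u\sim v$. The offsets cancel when we add the two orientations of an edge. Therefore
$$t\sum_v\sum_{u\sim v}w_{uv}\operatorname{dist}(x_u-x_v,S_v)\le\sum_{e=uv}w_e\langle c_u-c_v,x_u-x_v\rangle=\sum_v\langle c_v,(LX)_v\rangle .$$
The last sum is at most $\sqrt{2\log n}\sum_v\|(LX)_v\|$. Dividing by $t$ proves the lemma. ∎

### B.3 Proof of Lemma 5.3

A PSD quadratic form of trace at most $s$ has at most $\beta m$ eigenvalues above $s/(\beta m)$. It is thus bounded by $s\|y\|^2/(\beta m)$ after imposing at most $\beta m$ linear constraints. We use this for both maps. Fix PSD matrices $\sigma,\rho$.

**The map $F_1$.** Let $r=\lfloor\beta d\rfloor$. Since $d\ge2^{14}\log n$, we have $r/\log n\ge\sqrt{d/\log n}\ge128$. The factor in Lemma 5.2 is therefore at most $4\zeta$.

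Apply that lemma to $X\rho^{1/2}$, whose rows we denote by $x'_v$. Let $f_{vu}$ be the projection of $w_{uv}(x'_v-x'_u)$ onto $S_v^\perp$. By Cauchy–Schwarz,
$$\sum_{e=uv}\big(\|f_{uv}\|+\|f_{vu}\|\big)\le4\zeta\sqrt n\,\|LX\rho^{1/2}\|_F=4\zeta\sqrt{n\operatorname{Tr}(Q_1\rho)}=:T .$$
Impose two sets of constraints on $y$:

- For each $v$, row $v$ of $F_1(y)\rho^{1/2}$ is orthogonal to $S_v$. This gives at most $nr\le\beta m$ constraints.
- We have $y_{uv}=0$ whenever $\|f_{uv}\|+\|f_{vu}\|>T/(\beta m)$. This gives at most $\beta m$ constraints.

Under these constraints,
$$\sigma^{1/2}F_1(y)\rho^{1/2}=\sum_{e=uv}y_e\,\sigma^{1/2}\big(\delta_uf_{uv}^\top+\delta_vf_{vu}^\top\big),$$
where the sum runs over the edges not set to zero. View the squared Frobenius norm of the right side as a quadratic form on all of $\mathbb R^m$. Its trace is at most
$$\sum_{e=uv}(\sigma_{uu}+\sigma_{vv})\frac{T^2}{(\beta m)^2}=\operatorname{Tr}(N\sigma)\frac{T^2}{(\beta m)^2}.$$
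After at most $\beta m$ further constraints, the form is at most
$$\operatorname{Tr}(N\sigma)\frac{T^2}{(\beta m)^3}\|y\|^2=\operatorname{Tr}(P_1\sigma)\operatorname{Tr}(Q_1\rho)\frac{\|y\|^2}m .$$

**The map $F_2$.** This case is the argument of Lau et al. (2024). Write $a_e=\sqrt{w_e}L^{-1/2}b_e$, so that $F_2(y)=\sum_ey_ea_ea_e^\top$ and $\sum_ea_ea_e^\top\preceq I$. Set $y_e=0$ on the at most $\beta m$ edges with $a_e^\top\rho a_e>\operatorname{Tr}\rho/(\beta m)$. On the remaining coordinates, the form has trace
$$\sum_e(a_e^\top\sigma a_e)(a_e^\top\rho a_e)\le\frac{\operatorname{Tr}\sigma\operatorname{Tr}\rho}{\beta m}.$$
At most $\beta m$ further constraints give the required bound. ∎

### B.4 Proof of Theorem 5.2

**The potential.** Fix a round and an index $i$, which we suppress. Since $W\succ0$, the minimum defining $\Psi$ is attained. Stationarity in $u$ gives $\operatorname{Tr}Z=\operatorname{Tr}(WR^2)=1$. Using $\operatorname{Tr}W=3$, Cauchy–Schwarz and $W\succeq I/(2n+k)$, we get
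$$\operatorname{Tr}(WR)\le\sqrt3,\qquad\|R\|\le\sqrt{2n+k},\qquad\Psi(0)=2\sqrt3,\qquad\Psi(z)\ge\|F(z)\|/\nu .$$

A PSD matrix with two diagonal blocks is at most twice its block diagonal part. Applying this to $Z$ and $R$ gives
$$\operatorname{Tr}(ZB(y)RB(y))\le\frac4{\nu^2}\Big[\operatorname{Tr}\big(Z_{11}F(y)R_{22}F(y)^\top\big)+\operatorname{Tr}\big(R_{11}F(y)Z_{22}F(y)^\top\big)\Big].$$
The preceding bounds imply
$$\operatorname{Tr}(PZ_{11})\le\|P\|,\quad\operatorname{Tr}(QZ_{22})\le\|Q\|,\quad\operatorname{Tr}(PR_{11})\le\sqrt3\operatorname{Tr}P,\quad\operatorname{Tr}(QR_{22})\le\sqrt3\operatorname{Tr}Q .$$
Two applications of Lemma 5.3 therefore give $\operatorname{Tr}(ZB(y)RB(y))\le4\sqrt3\|y\|^2/m$ on a subspace of codimension at most $6\beta m$. The Frobenius term of $q_z$ is handled by taking $\sigma$ and $\rho$ to be identity matrices. Altogether,
$$q_z(y)\le29\|y\|^2/m\quad\text{on a subspace of codimension at most }15\beta m .$$
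The subspace $U$ has dimension greater than $m/2-\beta m-2\ge15\beta m$. Hence the chosen unit vector satisfies $q_z(y)\le29/m$.

**The step size.** Let $\phi\in\mathbb R^n$, and let $uv$ be an edge with $\phi_u>\phi_v$. Summing $L\phi$ over the nodes where $\phi\ge\phi_u$ gives $w_{uv}(\phi_u-\phi_v)\le\sqrt n\|L\phi\|$. Thus $\|w_eb_e^\top X\|\le\sqrt n\|LX\|$, and a unit vector $y$ satisfies $\|F_1(y)\|\le\sqrt{2mn}\|LX\|$. We also have $\nu_1\ge\sqrt{2n/m}\|LX\|$, $\|F_2(y)\|\le1$ and $\nu_2\ge1/m$. So $\|B_i(y)\|\le m$ for both $i$.

For $t\le t_0$, it follows that $\|R\|\|B(ty)\|\le1/2$. The matrix $R'=(R^{-1}-B(ty))^{-1}$ then satisfies $0\prec R'\preceq2R$ and
$$R'=R+RB(ty)R+RB(ty)R'B(ty)R .$$
Keeping $u$ fixed in each $\Psi_i$, we conclude that
$$J(z+ty)\le J(z)+t\ell_z(y)+t^2q_z(y)\le J(z)+29t^2/m .$$

Each step increases $\|z\|^2$ by $t^2$, and $\|z\|^2\le m$. Hence $J\le4\sqrt3+29<36$ throughout. Every step either has length $t_0$ or fixes a new coordinate, so a round has at most $m+m/t_0^2$ steps.

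**Summing over rounds.** Let $L_j$ be the Laplacian before round $j$, and let $nd_j$ be its number of edges. Deleting edges does not increase $\Delta$. The bound $J<36$ gives the following estimates, which are unaffected by negating $z$:
$$\pm(L_{j+1}-L_j)\preceq Cd_j^{-1/2}L_j,\qquad\|(L_{j+1}-L_j)X\|_F\le C\zeta d_j^{-1/2}\|L_jX\|_F,$$
$$\|(L_{j+1}-L_j)X\|\le C\zeta\big(d_j^{-1/2}\|L_jX\|+d_j^{-1}\sqrt{\Delta/n}\,\|L_jX\|_F\big).$$
In every executed round, $d_j>d$ and $d_{j+1}\le\frac34d_j$. Thus $\sum_jd_j^{-1/2}\le8d^{-1/2}$ and $\sum_jd_j^{-1}\le4/d$.

Since $\zeta\le\sqrt d$, the product $\prod_j(1+C\zeta d_j^{-1/2})$ is bounded by an absolute constant. Consequently $L_j\preceq CL$, $\|L_jX\|_F\le C\|LX\|_F$, and
$$\|L_jX\|\le C\big(\|LX\|+\zeta d^{-1}\sqrt{\Delta/n}\,\|LX\|_F\big).$$
Substituting these bounds and summing over $j$ proves (2)–(4). Every weight change lies in $\mathcal U$, and so does their sum. ∎

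### B.5 Proof of Theorem 5.1: Upper Bounds

Parts (d) and (e) follow by taking $H=G$. In the other parts, let $nd$ be $K$ times the claimed bound, where $K$ is sufficiently large in terms of $\alpha$. Then $d\ge2^{14}\log n$. If $d>n$, the input is already small enough, so assume $d\le n$.

In (a) and (b) we have $d\ge Kn^{(\alpha-1)/3}$, so $\zeta$ is bounded in terms of $\alpha$ alone. By (2), we may take $\eta_1=Cd^{-1/2}$ in Lemma 5.1. It suffices to prove $\eta\le\epsilon/4$. When $\alpha=2$ we have $\eta=\eta_2$, so this also proves (1).

**Part (a).** For $X=L^{-1}$ we have $\|LX\|\le1$ and $\|LX\|_F\le\sqrt n$. Since $d,\Delta\le n$, inequality (4) allows $\eta_2=C\zeta\sqrt n/d\ge\eta_1$. Therefore
$$\eta=O\Big(\sqrt{n^{\alpha-1}/d^\alpha}\Big)=O(K^{-\alpha/2}\epsilon).$$

**Splitting off one step.** Let $G$ be unweighted, and let $\Pi$ project onto the range of $\hat L$. Then $\hat L^{-1}=\Pi+\hat L^{-1}\hat A$. The matrix $E=D^{-1/2}(\tilde L-L)D^{-1/2}$ has norm at most $2\eta_1$ by (2). Hence
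$$\|E\hat L^{-1}\|\le2\eta_1+\|D^{-1/2}(\tilde L-L)X_0\|.\tag{7}$$
Moreover, $LX_0=D^{1/2}\hat A\Pi=AD^{-1/2}\Pi$. Each column of $AD^{-1/2}$ is a unit vector, so
$$\|LX_0\|_F\le\sqrt n,\qquad\|LX_0\|\le\sqrt\Delta.\tag{8}$$

**Part (b).** PALS imposes at most $n+2nr'\le\beta nd$ constraints, so Theorem 5.2 applies. Degrees are preserved, so $E$ is the difference of the two normalized Laplacians.

By (8), the matrix $X=X_0(I-\Gamma)$ satisfies $\|LX\|^2\le n/(r'+1)$ and $\|LX\|_F^2\le n$. The constraint involving $\Gamma$ and inequality (4) give
$$\|(\tilde L-L)X_0\|=\|(\tilde L-L)X\|\le C\zeta\sqrt n/d .$$
The rows of this matrix vanish at nodes of degree at most $r'$. Multiplication by $D^{-1/2}$ therefore gains a factor $(r'+1)^{-1/2}$. By (7), we may take $\eta_2=2\eta_1+C\zeta\sqrt{n/d^3}$. It follows that
$$\eta=O\Big(d^{-1/2}+\sqrt{n^{\alpha-1}/d^{2\alpha-1}}\Big)=O(K^{-1/2}\epsilon).$$

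**Part (c).** We may assume $\Delta\ge1$. Here $D=\Delta I$, so $E\hat L^{-1}=(\tilde L-L)L^{-1}$. Equations (4), (7) and (8) allow $\eta_2=C\zeta/\sqrt d$. Our choice of $d$ satisfies $d/\log n\ge1/\epsilon$, so
$$\frac{\zeta^2}d\le\frac{\log n}{d\log(1/\epsilon)}=\frac{\epsilon^2}K.\tag{9}$$
This completes the upper bounds. ∎

### B.6 Proof of Lemma 6.1

The kernels agree, so we may assume $\theta>0$ and work on the common range. The hypothesis gives $\|\Sigma^{-\alpha/2}(\tilde\Sigma^\alpha-\theta^\alpha I)\phi\|\le\epsilon\theta^{\alpha/2}\|\phi\|$. Since $|\alpha-2|\le\alpha$, Section A.1 gives
$$\Sigma^{\alpha-2}\preceq(1-\epsilon)^{-1}\tilde\Sigma^{\alpha-2},\qquad\tilde\Sigma^{-\alpha}\preceq(1-\epsilon)^{-1}\Sigma^{-\alpha}.$$
For $s>0$ we have $s^{\alpha-1}|s-\theta|\le|s^\alpha-\theta^\alpha|$. Applying this to the eigenvalues of $\tilde\Sigma$,
$$\|\Sigma^{\alpha/2-1}(\tilde\Sigma-\theta I)\phi\|\le\frac{\|\tilde\Sigma^{\alpha/2-1}(\tilde\Sigma-\theta I)\phi\|}{\sqrt{1-\epsilon}}\le\frac{\|\tilde\Sigma^{-\alpha/2}(\tilde\Sigma^\alpha-\theta^\alpha I)\phi\|}{\sqrt{1-\epsilon}}\le\frac{\epsilon\theta^{\alpha/2}\|\phi\|}{1-\epsilon}.$$
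Multiplying by $\Sigma^{1-\alpha/2}$ gives (5). ∎

### B.7 Proof of Theorem 5.1: Lower Bounds

In each part, $H$ is any weighted graph that achieves the required approximation.

**Part (a).** Let $k=\lfloor(n^{\alpha-1}/(64\epsilon^2))^{1/\alpha}\rfloor$, so that $2\le k\le n/8$. Take the complete bipartite graph with $k$ hubs and $n-k$ leaves. It has $\|L\|=n$. For a hub $h$, let $t_h$ list the weights in $H$ from $h$ to the leaves, and let $\bar t_h$ be their mean.

Every vector supported on the leaves with sum zero is an eigenvector with eigenvalue $k$. Reading coordinate $h$ in (5) gives
$$\|t_h-\bar t_h\mathbf 1\|^2\le4\epsilon^2n^{2-\alpha}k^\alpha\le n/16 .$$
The centered indicator of the leaves has eigenvalue $n$ and squared norm at most $k$. For this vector, (5) gives
$$(n-k)^2\sum_h(\bar t_h-1)^2\le4\epsilon^2n^2k .$$
Hence $\sum_h(\bar t_h-1)^2\le k/16$, and at least $3k/4$ hubs have $\bar t_h\ge1/2$. For each of them, $t_h$ has at most $n/4$ zero entries, and so at least $n/4$ nonzero entries. Thus $H$ has at least $3kn/16$ edges.

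**Parts (b) and (e).** By Section A.1 we may assume $\alpha\le2$. Take $k$ cliques of size $s$ with edge weight $\omega$. For each $i\le s$, add $k$ *connectors*, each joined by unit edges to the $i$-th node of every clique. There are $2ks$ nodes. Put
$$\theta=\frac{k}{k+\omega(s-1)},\qquad\tau=\frac{\sqrt\theta}k .$$
The entry of $\hat L$ on each connector edge is $-\tau$.

Let $\tilde\Sigma$ be the normalized Laplacian of $H$. For a connector $v$, define $t_v\in\mathbb R^k$ by $t_v(c)=-\sum_{u\in\text{clique }c}\tilde\Sigma_{vu}$, and let $\bar t_v$ be its mean. Since $\|\hat L\|\le2$, the right side of (5) is at most $2\epsilon\theta'^{\alpha/2}\|\phi\|$ for an eigenvalue $\theta'$.

For $f\perp\mathbf 1$, the vector equal to $f_c$ on clique $c$ and zero on the connectors has eigenvalue $\theta$. Summing the square of (5) over an orthonormal basis of such $f$ gives
$$\sum_v\|t_v-\bar t_v\mathbf 1\|^2\le4\epsilon^2\theta^\alpha ks.\tag{10}$$

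On vectors that are constant on the clique nodes and constant on the connectors, $\hat L$ acts as
$$\begin{pmatrix}\theta&-\sqrt\theta\\-\sqrt\theta&1\end{pmatrix}.$$
The indicator of the clique nodes is therefore a kernel vector plus an eigenvector with eigenvalue $1+\theta$ and squared norm $ks\theta/(1+\theta)$. Now (5) gives
$$k^2\sum_v(\bar t_v-\tau)^2\le8\epsilon^2ks\theta .$$
So at most $32\epsilon^2ks\le ks/8$ connectors have $\bar t_v<\tau/2$. By (10), the vectors $t_v$ of the other connectors contain at most $16\epsilon^2\theta^{\alpha-1}k^3s$ zero entries in total. Each nonzero entry requires a distinct edge. Hence $H$ has at least $3k^2s/8$ edges whenever
$$32\epsilon^2\theta^{\alpha-1}k\le1.\tag{11}$$

For (b), take $\omega=1$ and
$$k=\left\lfloor\max\left\{\frac1{32\epsilon^2},\Big(\frac{n^{\alpha-1}}{128\epsilon^2}\Big)^{1/(2\alpha-1)}\right\}\right\rfloor,\qquad s=\left\lfloor\frac n{2k}\right\rfloor .$$
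Then $8\le k\le n/5$, $s\ge n/(4k)$ and $\theta\le\min\{1,4k^2/n\}$. Thus (11) holds, and $H$ has $\Omega(nk)$ edges.

For (e), take $s=2$, $k=\lfloor n/4\rfloor$, and $\omega$ large enough for (11).

**Part (c).** Let $q=\lfloor1/(128\epsilon^2)\rfloor\in[2,n]$ and $p=\lfloor\log n/\log q\rfloor$. The Hamming graph on $\{1,\dots,q\}^p$ joins words that differ in one coordinate. It has $m=q^pp(q-1)/2$ edges. Take $\lfloor n/q^p\rfloor$ disjoint copies, which have $\Omega(npq)$ edges in total. Equality of kernels forbids edges of $H$ between copies, so it suffices to show that one copy needs $m/4$ edges.

Let $\chi_{j,a}$ indicate the words whose $j$-th letter is $a$. Let $|e|$ be the Hamming distance between the ends of an edge of $H$. Since $\tilde L\approx_\epsilon L$, taking traces and summing the quadratic forms of all $\chi_{j,a}$ give, respectively,
$$\sum_e\tilde w_e\ge(1-\epsilon)m,\qquad\sum_e\tilde w_e|e|\le(1+\epsilon)m .$$
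Consequently $\sum_{|e|\ge2}\tilde w_e|e|\le4\epsilon m$.

There are $2m$ triples $(v,j,a)$ with $a\ne v_j$. Let $t(v,j,a)$ be the weight in $H$ from $v$ to the words whose $j$-th letter is $a$. The corresponding weight in $G$ is $1$. Each vector $\chi_{j,a}-\mathbf 1/q$ has eigenvalue $q$ and squared norm at most $q^{p-1}$. By (5),
$$\sum_{v,j,a}(t(v,j,a)-1)^2\le4\epsilon^2pq^{p+2}\le16\epsilon^2qm\le m/8 .$$
So at most $m/2$ triples have $t<1/2$.

Edges with $|e|\ge2$ contribute at most $8\epsilon m$ to the sum of all values of $t$. They therefore contribute $1/2$ or more to at most $m$ triples. At least $m/2$ triples remain, and each requires its own Hamming edge to be present. An edge corresponds to two triples, so $H$ has at least $m/4$ edges.

**Part (d).** By Section A.1 we may assume $2<\alpha\le3$. Let $k=\lfloor n/2\rfloor$. Take a unit-weight complete graph on $u_1,\dots,u_k$, and attach a new node $v_i$ to each $u_i$ with weight $\omega$. We show that for large $\omega$, every two pairs $\{u_i,v_i\}$ are joined in $H$. This gives $\binom k2$ edges.

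Suppose instead that pairs $i\ne j$ are not joined along a sequence $\omega\to\infty$, with $k$ fixed. Let $\theta$ be the smaller root of $\theta^2-(k+2\omega)\theta+k\omega=0$, and let $s=\theta/(\omega-\theta)$. Then $\theta\to k/2$ and $\omega s\to k/2$. With $f=\delta_j-\mathbf 1/k$, the vector
$$\phi(u_l)=f_l,\qquad\phi(v_l)=(1+s)f_l$$
has eigenvalue $\theta$ and bounded norm.

Let $b=\delta_{u_i}-\delta_{v_i}$. The edge $u_iv_i$ is a bridge of $G$, so $b^\top L^{-1}b=1/\omega$. Jensen's inequality gives $b^\top L^{2-\alpha}b\le2(2\omega)^{2-\alpha}\to0$. By Cauchy–Schwarz and Lemma 6.1, $b^\top(\tilde L-L)\phi\to0$. Also $b^\top L\phi=\theta s/k\to0$. Hence $b^\top\tilde L\phi\to0$.

On the other hand, $\tilde L\approx_\epsilon L$. Testing on the indicator of pair $i$ shows that the weight leaving this pair in $H$ is at most $2k$. Testing on $\delta_{v_i}$ then shows that its internal weight is $\tilde\omega\ge(1-\epsilon)\omega-2k$. Outside pair $j$, all values of $\phi$ are within $s$ of each other. Therefore
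$$b^\top\tilde L\phi\ge2\tilde\omega s/k-2ks\ge1-\epsilon-o(1),$$
a contradiction. ∎

### B.8 Proof of Corollary 5.1

Let $z=(\Sigma+\mu I)^{-1}y$ and $\tilde z=(\tilde\Sigma+\mu I)^{-1}y$. The kernels agree by (1), so
$$\tilde z-z=-(\Sigma+\mu I)^{-1}(\tilde\Sigma-\Sigma)\tilde z .$$
By (1), the transpose of the matrix on the right has norm at most $\epsilon$. Thus $\|\tilde z-z\|\le\epsilon\|\tilde z\|$, which implies $\|\tilde z-z\|\le2\epsilon\|z\|$. Taking $\mu=0$ and $y=\delta_u-\delta_v$ gives the upper bound for distances. (For $\epsilon<n^{-1/2}$, the graph itself suffices.)

For the lower bound, let $n$ be large and take the complete bipartite graph with $k=\lfloor\sqrt n/(31K^2)\rfloor\ge2$ hubs. The biharmonic distance is $\sqrt2/(n-k)$ between hubs and $\sqrt2/k$ between leaves. By symmetry and the triangle inequality, it is at least $1/(\sqrt2k)$ between a leaf and a hub.

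Let $H$ be a connected reweighted subgraph preserving these distances within a factor $K$, with weighted degrees $\tilde D_v$. Put $p_v=\tilde L^{-1}\delta_v$, $\bar\delta_v=\delta_v-\mathbf 1/n$ and $\varrho=\sqrt2K/(n-k)$. The points $p_h$ of the hubs are within $\varrho$ of each other, and
$$\sum_u\tilde w_{uv}(p_v-p_u)=\bar\delta_v.\tag{12}$$
Applying (12) at a leaf $u$ gives, for every hub $h$,
$$\|p_u-p_h-\bar\delta_u/\tilde D_u\|\le\varrho.\tag{13}$$
Since $\|p_u-p_h\|\ge1/(\sqrt2Kk)\ge2\varrho$, we obtain $\tilde D_u\le3Kk$.

Suppose that a hub $h$ has at most $n/2$ neighbors. The vector $a\in\mathbb R^n$ with $a_u=\tilde w_{uh}/\tilde D_u$ then has at least $n/2$ zero entries, and its sum is at least $\tilde D_h/(3Kk)$. Combining this with (12) at $h$ and (13),
$$\frac{\tilde D_h}{3Kk\sqrt{2n}}\le\Big\|\sum_ua_u\bar\delta_u\Big\|\le1+\varrho\tilde D_h .$$
For another hub $h'$, Cauchy–Schwarz gives
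$$1/\tilde D_h\le(\delta_h-\delta_{h'})^\top\tilde L^{-1}(\delta_h-\delta_{h'})\le\sqrt2\varrho .$$
Hence $1/(3Kk\sqrt{2n})\le(1+\sqrt2)\varrho\le7K/n$. This forces $k\ge\sqrt n/(30K^2)$, a contradiction. Every hub therefore has more than $n/2$ neighbors, and $H$ has at least $kn/2$ edges. ∎

### B.9 Proof of Corollary 5.2

The upper bound follows from (3) and (9).

For the lower bound, use the Hamming graphs of Section B.7, and let the columns of $X$ be the vectors $\chi_{j,a}$ of all copies. If the graph has $m$ edges in total, then $\|LX\|_F^2=2qm$. In a reweighted subgraph, each deleted edge changes two entries of $LX$ from $-1$ to $0$, and different edges change different entries. Thus at most $\epsilon^2qm\le m/128$ edges can be deleted. Since $m=\Omega(npq)=\Omega\big(\frac{n\log n}{\epsilon^2\log(1/\epsilon)}\big)$, the bound follows. ∎
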